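# Optimally Adaptive Thompson Sampling via Heavy-Tailed Multiscale Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Thompson Sampling (TS) on $[0,1]^d$ when the smoothness of the objective is unknown. For each $\nu>0$ we construct one spike-and-slab prior, independent of the horizon, under which TS has frequentist regret
$$\tilde{\mathcal O}\Big(T^{\max\{m,\;1-m\beta/(\beta+d)\}}\Big),\qquad m=\frac{\nu+d}{2\nu+d},$$
simultaneously for all Hölder exponents $\beta$. The result holds for the ordinary posterior and for every fractional posterior, so no variance inflation is needed. It assumes a standard condition at the maximizer, which can be removed when $\min\{\beta,\nu\}\le2$. The rate is minimax at $\beta=\nu$, and no algorithm can lower the exponent at one $\beta$ without raising it at another. As $\nu$ varies, these priors realize every Pareto-optimal rate curve with $1/2<m<1$. In contrast, TS with the randomly rescaled squared exponential prior, which adapts optimally in regression, has regret at least $T/\mathrm{polylog}(T)$ on Hölder classes with $\beta<2$.

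## 1. Introduction

An experimenter who optimizes a noisy black box seldom knows how smooth it is. In regression, Bayesian statistics has a standard remedy: with a suitable hierarchical prior, the posterior contracts at nearly the minimax rate of whichever smoothness class contains the truth. One would like Thompson Sampling, which maximizes a posterior draw in each round, to inherit this property.

Roy, Jaiswal, Bhattacharya, Pati and Mallick (2026) propose a route from estimation to optimization. They express the regret of Gaussian process Thompson Sampling (GP-TS) through the contraction rate $\epsilon_T$ of a fractional posterior, and they compute $\epsilon_T$ for priors with a random length scale. Their approach calls for a variance inflation of order $T\epsilon_T^2$, which depends on both the smoothness and the horizon. For the Matérn-$\nu$ kernel it gives the regret exponent $(2\nu+3d)/(4\nu+2d)$. This exceeds the minimax exponent $(\nu+d)/(2\nu+d)$, and it is at least one when $\nu\le d/2$. Their work raises a basic question: *can a single prior, updated by Bayes' rule alone, make TS optimal when the smoothness is unknown?*

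Optimality has a different meaning here than in regression, because no bandit algorithm is minimax over two Hölder classes at once (Locatelli and Carpentier, 2018). The best achievable regret exponents, as functions of the smoothness $\beta$, form the Pareto frontier identified by Hadiji (2019):
$$e_m(\beta):=\max\Big\{m,\ 1-\frac{m\beta}{\beta+d}\Big\}. \tag{1}$$
The known algorithms on this frontier use restarts or a master algorithm that aggregates base learners.

We show that TS attains (1), up to logarithmic factors, for every $m\in(1/2,1)$. The prior places independent polynomial bumps on dyadic cubes. Bumps are rare, and their heights have tail index $2-1/m<1$. The algorithm knows neither the smoothness, nor the norm of the objective, nor the horizon. Any fixed tempering parameter $\alpha\in(0,1]$ may be used.

The choice of prior matters. We prove that the Gaussian process prior with a single random length scale has nearly linear regret on classes over which its contraction rate is nearly minimax. Adaptive contraction therefore does not imply adaptive regret.

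The main technical difficulty is that the posterior is not Gaussian and the design depends on the noise. We handle this with three comparisons of posterior masses:

- Replacing all bumps inside a cube by one bump gives contraction on that cube.
- Deleting bumps shows that those the truth does not call for remain as rare as under the prior.
- Inserting a bump near the maximizer shows that pessimistic draws force exploration.

Section 2 reviews related work, and Section 3 defines the prior and the algorithm. Section 4 states the regret bound. Section 5 specializes it and gives the lower bounds. Section 6 contains the posterior concentration results, and Section 7 concludes. Full proofs are in the appendices.

### 1.1 Notations

Let $\mathcal X=[0,1]^d$. The dyadic cubes of level $j\ge0$ have side $2^{-j}$, with boundaries assigned so that they form nested partitions of $\mathcal X$. The indicator of a set $A$ is $\mathbf 1_A$.

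A subscript $t$ on an empirical quantity refers to the data available *before* round $t$:
$$n_t(A):=\#\{s<t:x_s\in A\},\qquad \langle g,h\rangle_t:=\sum_{s<t}g(x_s)h(x_s).$$
We write $\|g\|_t^2:=\langle g,g\rangle_t$ and $\|g\|_{t,A}:=\|g\mathbf 1_A\|_t$.

Throughout, $\ell:=\log T$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, may change between lines. They depend only on fixed parameters such as $d,\nu,\beta,B,\alpha,\lambda$. The notation $\tilde{\mathcal O}$ also hides a factor $\ell^C$.

## 2. Related Work

Chowdhury and Gopalan (2017) proved a frequentist bound of order $\gamma_T\sqrt T$, up to logarithms, for variance-inflated GP-TS, where $\gamma_T$ is the maximum information gain. Fractional posteriors (Bhattacharya et al., 2019) were applied to TS by Jaiswal et al. (2023, 2026) for finite-armed and generalized linear bandits, and by Roy et al. (2026) for Gaussian processes. Our proofs do not use their results. Uninflated TS can fail in linear bandits (Hamidi and Bayati, 2020), and Zhang (2022) obtains frequentist guarantees by adding an optimistic term to the log-likelihood.

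For unmodified nonparametric TS, the available rates are mainly Bayesian (Russo and Van Roy, 2014; Takeno and Iwazaki, 2026). Grant and Leslie (2020) bound the Bayesian regret over smoothness classes and point out the lack of tools for frequentist upper bounds. We know of no earlier optimal adaptation result for posterior sampling in continuum-armed bandits.

Minimax rates for known smoothness go back to Kleinberg (2004) and Auer et al. (2007), and to Scarlett et al. (2017) for kernel classes. The cost of unknown smoothness was determined by Locatelli and Carpentier (2018) and Hadiji (2019), with extensions by Liu et al. (2021), Zhu and Mineiro (2022) and Liu and Singh (2023). Some of these purpose-built algorithms need fewer assumptions than we do. Hadiji uses only a condition at the maximizer, and Liu et al. use only global smoothness. The curves (1) are thus known, and our contribution is that Bayes' rule attains them. Bull (2011) showed that estimated hyperparameters can make expected improvement fail, which is a precursor of our negative result.

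In regression, adaptation is known for rescaled Gaussian priors (van der Vaart and van Zanten, 2009), spike-and-slab wavelet priors (Hoffmann et al., 2015; Ročková and Rousseau, 2024) and heavy-tailed series priors (Agapiou and Castillo, 2024). Our prior combines the last two ideas, with exponents chosen for exploration.

Our proofs borrow several devices:

- the prior mass method of Ghosal et al. (2000);
- count-based splitting of cubes, as in Janz et al. (2020);
- determinant arguments from Abbasi-Yadkori et al. (2011);
- the idea of Agrawal and Goyal (2013) of charging bad rounds to plays of the optimal arm.

## 3. Problem Setup

In round $t$ the learner chooses $x_t\in\mathcal X$ and observes $y_t=\theta_0(x_t)+\eta_t$. Given the past and $x_t$, the noise satisfies $\mathbb E\,e^{s\eta_t}\le e^{\lambda s^2/2}$ for all $s\in\mathbb R$, where $\lambda$ is known. The lower bounds use independent $\mathcal N(0,\lambda)$ noise. Let $\mathcal D_t=\{(x_s,y_s)\}_{s\le t}$.

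**Prior.** Fix $\nu>0$ and set
$$m:=\frac{\nu+d}{2\nu+d},\qquad p:=\frac{d}{\nu+d},\qquad\text{so that}\quad p=2-\frac1m,\quad d+\nu p=\frac dm.$$
Let $\mathcal P$ be the space of polynomials of total degree at most $\lceil\nu\rceil-1$, and let $D=\dim\mathcal P$.

An *atom* on a dyadic cube $R$ is a function $u=q\mathbf 1_R$ with $q\in\mathcal P$. Its level is that of $R$. The atoms on $R$ form a $D$-dimensional space. We normalize Lebesgue measure $du$ on this space so that $\{\|u\|_\infty\le1\}$ has volume one. For $R$ of level $j$, define
$$\Lambda_R(du):=\frac{2^{-jd/m}}{(j+1)^2}\,\frac{1+z^{-p}}{z^{D}}\,\mathbf 1\{\|u\|_\infty\le4^j\}\,du,\qquad z:=\max\{\|u\|_\infty,2^{-j\nu}\}. \tag{2}$$
Radial integration bounds the total mass $|\Lambda_R|$ and the tails:
$$|\Lambda_R|\lesssim\frac{2^{-jd}}{(j+1)^2},\qquad \Lambda_R(\|u\|_\infty\ge H)\lesssim2^{-jd/m}(1+H^{-p})\quad(H>0). \tag{3}$$

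Under the prior $\Pi$, the cubes are independent. The cube $R$ carries no atom with probability $1/(1+|\Lambda_R|)$. Otherwise it carries one atom with law $\Lambda_R/|\Lambda_R|$.

By (3), the measure $\Lambda:=\sum_R\Lambda_R$ is finite, and so is $Z:=\prod_R(1+|\Lambda_R|)$. A draw is therefore a finite set $\omega$ of atoms, called a *configuration*. It represents the function $\theta_\omega:=\sum_{u\in\omega}u$.

For $\alpha\in(0,1]$, the $\alpha$-posterior is
$$\Pi_\alpha(d\omega\mid\mathcal D_t)\ \propto\ \exp\Big\{-\frac{\alpha}{2\lambda}\sum_{s\le t}\big(y_s-\theta_\omega(x_s)\big)^2\Big\}\,\Pi(d\omega).$$

> **Algorithm 1: Thompson Sampling.** For $t=1,2,\dots$:
> 1. Draw $\omega_t\sim\Pi_\alpha(\cdot\mid\mathcal D_{t-1})$ and set $\theta_t:=\theta_{\omega_t}$.
> 2. Choose, by any measurable rule, $x_t$ with $\theta_t(x_t)\ge\sup\theta_t-1/t$.
> 3. Observe $y_t$.

The tolerance $1/t$ is needed only because a piecewise polynomial may not attain its supremum.

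**Regret.** With $\theta^*:=\sup\theta_0$, define
$$\mathrm{Regret}(T):=\sum_{t\le T}\big[\theta^*-\theta_0(x_t)\big].$$
Expectations are over the noise and the draws, with $\theta_0$ fixed.

## 4. Frequentist Regret Bound

Our assumption has a global part, used for estimation, and a local part, used for exploration.

**Assumption 1 (Smoothness).** The function $\theta_0$ is measurable. For some $\beta\in(0,\nu]$ and $B\ge1$, we have $\|\theta_0\|_\infty\le B$, and the following hold for every $j\ge0$ with $\delta_j:=B2^{-j\beta}$.

(a) For each cube $Q$ of level $j$, there is $P_Q\in\mathcal P$ with $|\theta_0-P_Q|\le\delta_j$ on $Q$.

(b) There is a cube $Q_j^*$ of level $j$ on which $\theta_0\ge\theta^*-\delta_j$.

**Theorem 2 (General regret bound).** *Fix $\nu>0$ and $\alpha\in(0,1]$. For every $\beta\in(0,\nu]$ and $B\ge1$, there is a constant $C$ such that, under Assumption 1, Algorithm 1 satisfies*
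$$\mathbb E[\mathrm{Regret}(T)]\le C\,T^{\,1-\frac{m\beta}{\beta+d}}\,(\log T)^C\qquad\text{for all }T\ge3.$$

The regret is at most $2BT$, so we may assume from now on that $T$ exceeds a sufficiently large constant. For the analysis only, define
$$\epsilon_T:=T^{-\frac{\beta}{2\beta+d}},\qquad j_-:=\Big\lceil\frac{m\log_2T}{2(\beta+d)}\Big\rceil,\qquad j_+:=\big\lceil(1+1/\beta)\log_2T\big\rceil.$$
Since $\beta\le\nu$, we have $m\le(\beta+d)/(2\beta+d)$. Hence
$$\sqrt T\le T^m\le T\epsilon_T\le T^{1-m\beta/(\beta+d)}. \tag{4}$$

The theorem rests on two counting bounds, both under Assumption 1.

**Lemma 3 (Overestimation).** *For $0<H\le2B$,*
$$\mathbb E\,\#\{t\le T:\theta_t(x_t)-\theta_0(x_t)\ge H\}\lesssim\ell^C\,T\epsilon_T/H.$$

**Lemma 4 (Pessimism).** *There is a constant $C_*$ such that, for $j_-\le j\le2j_-$,*
$$\mathbb E\,\#\{\sqrt T<t\le T:\sup\theta_t\le\theta^*-C_*\ell\delta_j\}\lesssim\ell^C\,2^{j(\beta+d)/m}.$$

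**Proof sketch of Theorem 2.** The regret in round $t$ satisfies
$$\theta^*-\theta_0(x_t)\le[\theta^*-\sup\theta_t]+[\theta_t(x_t)-\theta_0(x_t)]+1/t. \tag{5}$$

*Overestimation.* Fix an error size $H$ and the level $j$ with $2^{jd}\approx HT^m$. Each cube of this level is learned to accuracy $H$ after about $H^{-2}$ queries, at total cost $2^{jd}/H\approx T^m$.

A spurious finer atom of height $H$ has prior probability about $2^{jd(1-1/m)}H^{-p}\approx T^{m-1}/H$. We show that updating does not raise its average frequency by more than a constant factor, so these atoms also cost $T^m$. The remaining atoms are those that help to fit $\theta_0$, and they cost $T\epsilon_T$.

*Pessimism.* Suppose that $Q_j^*$ has received $n$ queries. A pessimistic draw can be made to peak in $Q_j^*$ by inserting one atom of height about $n^{-1/2}$. This changes the likelihood little and costs a prior factor $2^{-jd/m}n^{p/2}$. Pessimism ends after about $\delta_j^{-2}$ queries. The number of pessimistic rounds is therefore about
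$$2^{jd/m}\sum_{n\le\delta_j^{-2}}n^{-p/2}\approx2^{j(\beta+d)/m}.$$

Both calculations use the tail index $p=2-1/m$. The complete proofs are in Appendices C, D and E.

## 5. Regret Bounds for Common Function Classes

**Hölder classes.** Let $\mathcal C^\beta(B)$ be the Hölder ball. Its members have derivatives up to order $\lceil\beta\rceil-1$ bounded by $B$, and the highest ones are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $B$. Let $\mathcal F(\beta,B)$ be the subset of functions having a maximizer $x_0$ with
$$\theta_0(x)\ge\theta^*-B\|x-x_0\|^\beta\qquad(x\in\mathcal X). \tag{6}$$

This is the condition used by Auer et al. (2007) and Hadiji (2019). Up to a change in $B$, it is automatic for $\beta\le1$, and for $\beta\le2$ if the maximizer is interior. For $\beta>2$ it requires a flat peak.

Define the clipping map $\chi$ by $\chi(x)_i:=\min\{1,\max\{0,4x_i-1\}\}$. The *padded* version of Algorithm 1 runs on $\theta_0\circ\chi$, that is, it evaluates the objective at $\chi(x_t)$.

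**Corollary 5.** *Fix $\nu>0$ and $\alpha\in(0,1]$. For every $\beta,B>0$, Algorithm 1 has expected regret $\tilde{\mathcal O}(T^{e_m(\beta)})$ uniformly over $\mathcal F(\beta,B)$. If $\min\{\beta,\nu\}\le2$, the padded version satisfies the same bound over all of $\mathcal C^\beta(B)$.*

*Proof.* The classes are nested up to a change in $B$, and the two branches of $e_m$ meet at $\beta=\nu$. We may therefore assume $\beta\le\nu$. Taylor's theorem gives Assumption 1(a), and (6) gives (b).

For the padded version, $\chi$ is affine on every cube of level at least two, so (a) still holds. Let $x_0$ maximize $\theta_0$. Choose $z$ with $\chi(z)=x_0$, taking $z_i=x_{0,i}$ whenever $x_{0,i}\in\{0,1\}$. On the cube of level $j\ge2$ containing $z$, these coordinates of $\chi$ are constant. If $\beta>1$, the derivatives of $\theta_0$ in the other coordinates vanish at $x_0$. Since $\beta\le2$, Taylor's theorem gives (b). Levels $0$ and $1$ are covered by enlarging $B$. ∎

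In particular, for $\nu\le2$ one algorithm attains the entire curve $e_m$, for all $\beta>0$, with no condition on the maximizer.

**Matérn-$\nu$ kernel.** For noninteger $\nu$, the Matérn reproducing kernel Hilbert space $H^{\nu+d/2}(\mathcal X)$ embeds in the Hölder space of order $\nu$. For noninteger $\nu<2$, the padded algorithm therefore has regret $\tilde{\mathcal O}(T^{(\nu+d)/(2\nu+d)})$ on every ball of this space, in every dimension. This matches the lower bound of Scarlett et al. (2017). In this range, changing the prior removes the polynomial gap noted by Roy et al. (2026).

**Optimality.** The next statement is the lower bound of Locatelli and Carpentier (2018) and Hadiji (2019). Our classes are smaller than theirs, so we verify it in Appendix F.

**Proposition 6.** *Let $\beta,\beta',B>0$ and $0<\mu<(\beta+d)/(2\beta)$, and let $T$ be large. If an algorithm has expected regret at most $T^\mu$ throughout $\mathcal F(\beta',B)$, then it has expected regret at least $cT^{1-\mu\beta/(\beta+d)}$ on some member of $\mathcal F(\beta,B)$.*

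Suppose that an algorithm has worst-case exponents $e(\beta)$ with $\inf_\beta e(\beta)=m\in(1/2,1)$. Proposition 6 gives $e(\beta)\ge e_m(\beta)$ for every $\beta$. The corresponding TS thus does at least as well at every smoothness. The curves $e_m$ cross one another, so none of them can be improved.

**A single random length scale.** Consider the prior $\theta(x)=W(ax)$, where $W$ is a centered Gaussian process with covariance $e^{-\|x-x'\|^2}$ and $a>0$ is independent of $W$. This is the hierarchical squared exponential model examined by Roy et al. (2026). When $a^d$ has a Gamma law, its contraction rate in regression is minimax up to logarithms on every Hölder class (van der Vaart and van Zanten, 2009).

**Proposition 7.** *Suppose that $\mathbb P(a>s)\le Ce^{-cs}$ for all $s>0$. Run TS with this prior, $\alpha=1$ and exact maximization. For every $\beta\in(0,2)$ there are $B$ and $C'$ such that, for all large $T$,*
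$$\sup_{\theta_0\in\mathcal F(\beta,B)}\mathbb E[\mathrm{Regret}(T)]\ge T/(\log T)^{C'}.$$

The proof is in Appendix F.

## 6. Local Concentration Properties of the $\alpha$-Posterior Distribution

A global contraction theorem bounds $\|\theta_t-\theta_0\|_t^2$ by roughly $T\epsilon_T^2$. It permits all of this error to sit near the next query. We need a bound on each cube separately.

**Definition 8 (Light cubes).** A cube $Q$ of level $j\in[j_-,j_+]$ is *light* in round $t$ if $n_t(Q)\,\delta_j^2\le1/\ell$.

Every cube of level $j_+$ is light in every round $t\le T$.

**Lemma 9 (Local contraction).** *Under Assumption 1, there are constants $r\in\mathbb N$, $C_1$ and $C_2$, with $J:=\lceil C_1\ell\rceil\ge j_+$, such that the following holds for each $t\le T$. With probability at least $1-C/T$, for every cube $Q$ that is light in round $t$:*

*(i) at most $r$ atoms of $\omega_t$ lie on proper subcubes of $Q$;*

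*(ii) those of level greater than $J$ have sup norm at most $1/T$;*

*(iii) $\|\theta_t-\theta_0\|_{t,Q}^2\le C_2\ell$.*

We call a configuration with these properties *regular* in round $t$.

Lemma 9 can afford to lose powers of $T$ in its estimates of posterior mass. The frequency of spurious atoms determines the regret exponent, so it needs a sharper bound. Call $U\subseteq\omega$ *$b$-superfluous* in round $t$ if
$$\langle\theta_0-\theta_{\omega\setminus U},\ \theta_U\rangle_t\le b.$$
In words, $U$ has little positive correlation with the error left by deleting it.

**Lemma 10 (Superfluous atoms keep their prior frequency).** *For every $b\ge0$, every $t$ and every fixed measurable set $\mathcal A$ of atoms,*
$$\mathbb P\big(\text{some $b$-superfluous }U\subseteq\omega_t\text{ meets }\mathcal A\big)\le Z\,e^{\alpha b/\lambda}\,\Lambda(\mathcal A).$$

Both lemmas are proved in Appendix B. They hold for every sequential design, whether or not TS generated it.

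## 7. Conclusion

Thompson Sampling with a fixed prior can pay exactly the unavoidable polynomial price of unknown smoothness. Neither tempering nor variance inflation is required. The tail index of the prior selects the curve on the Pareto frontier, and a good contraction rate alone gives no such guarantee.

Several questions remain. When both $\beta$ and $\nu$ exceed two, we obtain the exponent $e_m(\beta)$ only under the flat-peak condition (6). Without it, Corollary 5 gives $e_m(2)$. Our priors approach the endpoint $m=1/2$ without reaching it. We have also not optimized the logarithmic factor or studied the computational cost of sampling.

## Appendix A. Likelihood Ratio Identities

Let $\tau:=\alpha/\lambda$. For a bounded measurable function $g$, put
$$S_t(g):=\sum_{s<t}\eta_sg(x_s),\qquad M_t(g):=\exp\{\tau S_t(g)-\tau\|g\|_t^2/2\}.$$
The conditional law $\Pi_t$ of $\omega_t$ is proportional to $M_t(\theta_\omega-\theta_0)\Pi(d\omega)$. Expanding the square gives
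$$M_t(g+h)=M_t(g)\,M_t(h)\,e^{-\tau\langle g,h\rangle_t}. \tag{7}$$

For fixed $g$ and $\kappa\in\mathbb R$, the process $\exp\{\kappa S_t(g)-\kappa^2\lambda\|g\|_t^2/2\}$ is a supermartingale. Take $\kappa=\tau$ and use $\alpha\le1$, and then take $\kappa=\pm1/(4\lambda)$. This yields
$$\mathbb E\,M_t(g)\le1,\qquad \mathbb P\big(|S_t(g)|>\|g\|_t^2/8+4\lambda s\big)\le2e^{-s}. \tag{8}$$

Finally, let $e$ range over the atoms on a cube $R$. Jensen's inequality gives
$$\int_{\|e\|_\infty\le\varrho}M_t(g+e)\,de\ \ge\ \varrho^D\,e^{-\tau n_t(R)\varrho^2/2}\,M_t(g), \tag{9}$$
because the terms of $\log M_t(g+e)$ that are linear in $e$ integrate to zero.

## Appendix B. Proofs of Lemmas 9 and 10

### Proof of Lemma 9

Fix $t$. There are at most $T^C$ cubes with level in $[j_-,j_+]$. Let $Q$ be one of them, of level $j$.

Condition on all atoms whose cubes are not contained in $Q$. On $Q$ they sum to a polynomial $\varphi$, which we regard as an atom on $Q$. It satisfies
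$$\|\varphi\|_\infty\le\sum_{i<j}4^i\le4^j/3.$$
Let $\omega'$ consist of the atoms on $Q$ and its subcubes, and let $\Pi^Q$ be its prior. The prior is a product, and $\omega'$ affects only the observations in $Q$. The conditional posterior of $\omega'$ is therefore proportional to
$$M_t(g_{\varphi,\omega'})\,\Pi^Q(d\omega'),\qquad g_{\varphi,\omega'}:=(\varphi+\theta_{\omega'}-\theta_0)\mathbf 1_Q. \tag{10}$$
All bounds below are uniform in $\varphi$.

*Step 1: the normalizing constant.* Restrict to configurations consisting of one atom on $Q$ within $1/T$ of $P_Q\mathbf 1_Q-\varphi$. These atoms have norm at most $2B+4^j/3+1\le4^j$, so their prior density is at least $T^{-C}$. By (9), the total mass of (10) is at least $T^{-C}M_t((P_Q-\theta_0)\mathbf 1_Q)$.

If $Q$ is light, then $\|P_Q-\theta_0\|_{t,Q}^2\le1$. Apply the tail bound in (8) to the functions $(P_Q-\theta_0)\mathbf 1_Q$ and take a union bound over $Q$. Outside an event of probability $1/T$, the mass of (10) is at least $T^{-C_0}$ for all light $Q$ and all $\varphi$. The constant $C_0$ does not depend on $r$ or $J$.

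*Step 2: properties (i) and (ii).* Let $\Omega_Q$ be the set of $\omega'$ satisfying (i) and (ii). By (3), the subcubes of $Q$ have total $\Lambda$-mass at most $C2^{-jd}\le CT^{-c}$. Using (3) again for the atoms of level above $J$,
$$\Pi^Q(\Omega_Q^c)\le(CT^{-c})^{r+1}+CT^p\,2^{-Jd(1/m-1)}.$$
For any prescribed $A$, we can choose $r$ and $C_1$ so that this is at most $T^{-A}$.

By (9) with $\varrho=1/T$,
$$\sup_{\|\varphi\|_\infty\le4^j/3}\int_{\Omega_Q^c}M_t(g_{\varphi,\omega'})\,\Pi^Q(d\omega')\le CT^D\int_{\|\varphi\|_\infty\le4^j}\int_{\Omega_Q^c}M_t(g_{\varphi,\omega'})\,\Pi^Q(d\omega')\,d\varphi.$$
By (8) and Tonelli's theorem, the right side has expectation at most $CT^D4^{jD}T^{-A}$. Divide by $T^{-C_0}$ and sum over $Q$. For large enough $A$, the probability that (i) or (ii) fails on some light cube is at most $C/T$.

*Step 3: property (iii).* Consider all functions $g_{\varphi,\omega'}$ with $\omega'\in\Omega_Q$, over all $Q$ and $\varphi$. Up to a uniform error $r/T$, each is specified by at most $r+1$ cubes of level at most $J$ and one polynomial of norm at most $T^C$ on each cube. This family therefore has a deterministic sup-norm net of radius $C/T$ and size $T^C$.

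Apply (8) to the net, and note that $\max_{s\le T}|\eta_s|\le C\sqrt\ell$ with probability at least $1-1/T$. It follows that, with probability at least $1-C/T$, every member of the family satisfies $S_t(g)\le\|g\|_t^2/4+C\ell$. Hence
$$M_t(g)\le T^Ce^{-\tau\|g\|_t^2/4}.$$
By Step 1, the conditional posterior probability of $\Omega_Q\cap\{\|g\|_t^2>C_2\ell\}$ is at most $T^{C+C_0-\tau C_2/4}$ for light $Q$. Choose $C_2$ large and sum over $Q$. ∎

### Proof of Lemma 10

Write $\bar\Pi:=Z\Pi$. On configurations occupying a given finite set $\mathcal R$ of cubes, $\bar\Pi$ equals $\bigotimes_{R\in\mathcal R}\Lambda_R$. Splitting $\mathcal R$ into two parts gives an analogue of the Mecke formula for Poisson processes: for $F\ge0$,
$$\int\sum_{U\subseteq\omega}F(U,\omega\setminus U)\,\bar\Pi(d\omega)\le\iint F(U,\omega')\,\bar\Pi(dU)\,\bar\Pi(d\omega').$$
The inequality arises because the right side does not require $U$ and $\omega'$ to occupy distinct cubes.

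If $U$ is $b$-superfluous, then (7) gives
$$M_t(\theta_\omega-\theta_0)\le e^{\tau b}\,M_t(\theta_U)\,M_t(\theta_{\omega\setminus U}-\theta_0).$$
Sum over the subsets $U$ that meet $\mathcal A$ and integrate. The integral over $\omega'$ cancels the normalizing constant of the posterior. The $\Pi_t$-probability of the event in the lemma is thus at most
$$e^{\tau b}\int\mathbf 1\{U\cap\mathcal A\ne\emptyset\}\,M_t(\theta_U)\,\bar\Pi(dU).$$
By (8), its expectation is at most $e^{\tau b}\,\bar\Pi(U\cap\mathcal A\neq\emptyset)\le e^{\tau b}Z\Lambda(\mathcal A)$. ∎

## Appendix C. Proof of Lemma 3

The claim is trivial for $H<8B\epsilon_T$, so assume $8B\epsilon_T\le H\le2B$.

*Step 1: cells.* Let $j_H$ be the smallest level with
$$2^{j_Hd}\ge\max\{HT^m,\ T\epsilon_T^2\}.$$
Then $j_-\le j_H\le j_+$ and $\delta_{j_H}\le B\epsilon_T\le H/8$. In round $t$, the *cell* of a point is the largest light cube of level at least $j_H$ that contains it.

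A cell of level $j+1>j_H$ has a parent that is not light. At most $T\ell\delta_j^2$ cubes of level $j$ ever cease to be light. Using (4), the number of cubes that ever serve as a cell is at most
$$2^{j_Hd}+2^d\sum_{j\ge j_H}T\ell\delta_j^2\ \lesssim\ HT^m+\ell T\epsilon_T^2\ \lesssim\ \ell H\,T\epsilon_T. \tag{11}$$

*Step 2: two facts about the design.* Let $\psi(x)\in\mathbb R^D$ list the monomials of $\mathcal P$, and identify each polynomial with its coefficient vector. There is a constant $C_3$ such that $T^{C_3}$ bounds the Euclidean norm of any polynomial formed as follows: add the polynomials of at most $J+1$ atoms of level at most $J$, and subtract some $P_Q$ with $Q$ of level at most $j_+$.

For $A\subseteq\mathcal X$, define
$$V_t(A):=T^{-2C_3}I+\sum_{s<t,\ x_s\in A}\psi(x_s)\psi(x_s)^\top,\qquad \sigma_t^2(x,A):=\psi(x)^\top V_t(A)^{-1}\psi(x).$$
By the Cauchy–Schwarz inequality,
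$$q(x)^2\le\sigma_t^2(x,A)\,q^\top V_t(A)\,q. \tag{12}$$
Also, $\log\det V_t(A)$ increases by at most $C\ell$ over the $T$ rounds.

Call a cube $R$ of level at most $J$ *influential for $A$* in round $t$ if
$$\sum_{s<t,\ x_s\in R\cap A}\sigma_t^2(x_s,A)\ge\ell^{-2}.$$
The following facts hold on every trajectory and for every $A$.

**(F1)** For $0<v\le1$, at most $C\ell/v$ rounds have $x_t\in A$ and $\sigma_t^2(x_t,A)\ge v$.

Indeed, each such round multiplies $\det V_t(A)$ by at least $1+v$.

**(F2)** At most $C\ell^4$ cubes are ever influential for $A$.

To see this, split the rounds into at most $C\ell$ intervals on each of which $\det V_t(A)$ at most doubles. If $t'$ is the last round of the interval containing $t$, then $V_t(A)\preceq V_{t'}(A)\preceq2V_t(A)$. A cube that is influential in round $t$ therefore contributes at least $\ell^{-2}/2$ to
$$\sum_{s<t',\ x_s\in A}\sigma_{t'}^2(x_s,A)\le D.$$
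There are at most $2D\ell^2$ such cubes for each interval and each of the $J+1$ levels.

*Step 3: sorting the atoms.* Fix a round in which $\omega_t$ is regular, and let $Q$ be the cell of $x_t$. Let $\mathcal R$ consist of the proper subcubes of $Q$, of level at most $J$, that carry an atom. By Lemma 9(i), $|\mathcal R|\le r$.

A subfamily $\mathcal K\subseteq\mathcal R$ partitions $Q$ into *pieces*: two points lie in the same piece if they belong to the same members of $\mathcal K$. Dyadic cubes are nested or disjoint, so there are at most $r+1$ pieces.

Start with $\mathcal K=\emptyset$. As long as some cube of $\mathcal R\setminus\mathcal K$ is influential in round $t$ for a current piece, add one such cube to $\mathcal K$. This procedure has at most $r$ steps. By (F2), each step has at most $C\ell^4$ possible outcomes over all rounds and all draws. Hence at most $C\ell^{4r}$ different final pieces can arise from a given $Q$. By (11),
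$$\text{at most }C\ell^{4r+1}H\,T\epsilon_T\text{ sets ever arise as a final piece.} \tag{13}$$

*Step 4: the remaining atoms are superfluous.* Let $U$ be the set of atoms on the cubes of $\mathcal R\setminus\mathcal K$, and let $Y$ be the union of these cubes. Put $\theta^\circ:=\theta_t-\theta_U$.

On each final piece $A$ we can write
$$\theta^\circ-\theta_0=q_A+e.$$
Here $q_A$ is a polynomial with coefficient norm at most $T^{C_3}$. The remainder $e$ is $P_Q-\theta_0$ plus the atoms of level greater than $J$. By Lemma 9(ii) and the lightness of $Q$,
$$|e|\le\delta_{j_H}+r/T\le H/4\ \text{ on }Q,\qquad \|e\|_{t,Q}^2\le3/\ell.$$

Write $N_A:=q_A^\top V_t(A)q_A$. No cube of $\mathcal R\setminus\mathcal K$ is influential for $A$, so (12) gives
$$\|q_A\|_{t,A\cap Y}^2\le r\ell^{-2}N_A.$$
Outside $Y$ we have $\theta^\circ=\theta_t$, so Lemma 9(iii) gives $\|q_A\|_{t,A\setminus Y}^2\lesssim\ell$. Consequently $N_A\le1+C\ell+r\ell^{-2}N_A$. For large $T$ this implies
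$$N_A\lesssim\ell,\qquad \|q_A\|_{t,A\cap Y}^2\lesssim1/\ell. \tag{14}$$

Summing over the pieces gives $\|\theta^\circ-\theta_0\|_{t,Y}\lesssim\ell^{-1/2}$. Since $\theta_U$ vanishes outside $Y$,
$$\|\theta_U\|_t\le\|\theta_t-\theta_0\|_{t,Y}+\|\theta^\circ-\theta_0\|_{t,Y}\lesssim\ell^{1/2}.$$
By the Cauchy–Schwarz inequality, $U$ is $b$-superfluous for a deterministic constant $b$.

*Step 5: counting.* Let $\mathcal A$ be the set of atoms with level greater than $j_H$ and sup norm at least $H/(4r)$. By (3) and $p=2-1/m$,
$$\Lambda(\mathcal A)\lesssim H^{-p}\sum_{j>j_H}2^{jd(1-1/m)}\lesssim H^{-p}(HT^m)^{1-1/m}=T^{m-1}/H.$$
By Lemma 10, the expected number of regular rounds in which $U$ meets $\mathcal A$ is at most $CT^m/H$. By Lemma 9, the expected number of irregular rounds is at most $C$.

In every other round, $|\theta_U(x_t)|\le H/4$. Suppose that also $\theta_t(x_t)-\theta_0(x_t)\ge H$, and let $A$ be the final piece containing $x_t$. Then $q_A(x_t)\ge H/2$. By (12) and (14),
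$$\sigma_t^2(x_t,A)\ge cH^2/\ell.$$
By (F1), this happens at most $C\ell^2/H^2$ times for each set $A$. By (13), it happens at most $C\ell^{4r+3}T\epsilon_T/H$ times in total. Since $T^m\le T\epsilon_T$, the lemma follows. ∎

## Appendix D. Proof of Lemma 4

Fix $j\in[j_-,2j_-]$ and write $Q^*:=Q_j^*$. Call $\omega$ *pessimistic* if $\sup\theta_\omega\le\theta^*-C_*\ell\delta_j$. By Lemma 9, it suffices to count the rounds $t>\sqrt T$ in which $\omega_t$ is both regular and pessimistic.

*Step 1: $Q^*$ is light in such rounds.* Suppose that it is not. Among its non-light subcubes of level at most $j_+$, including $Q^*$ itself, choose one of greatest level. Its children are light, and one of them contains more than $2^{-d}/(\ell\delta_j^2)$ past queries. By Lemma 9(iii), one of those queries satisfies
$$\theta_t(x_s)\ge\theta_0(x_s)-(2^dC_2)^{1/2}\ell\delta_j\ge\theta^*-\delta_j-(2^dC_2)^{1/2}\ell\delta_j.$$
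This contradicts pessimism if we take $C_*:=2+(2^dC_2)^{1/2}$.

*Step 2: an empty subcube.* Fix an integer $k\ge1$ with $2^{kd}>r$. By Lemma 9(i), one of the $2^{kd}$ subcubes of $Q^*$ at level $j+k$ is *empty*, meaning that neither it nor any of its subcubes carries an atom. It therefore suffices to treat one fixed subcube $R$ of this level.

Let $\mathcal B_t$ be the set of configurations that are regular in round $t$, are pessimistic and leave $R$ empty. Set $\mathcal B_t:=\emptyset$ if $Q^*$ is not light.

Define $\xi_0:=0$ and, for $n\ge1$,
$$\xi_n:=n^{-1/2}\sum_{s\le T}\eta_s\mathbf 1\{x_s\in R,\ n_s(R)<n\}.$$
When $n_t(R)=n$, we have $S_t(\mathbf 1_R)=\sqrt n\,\xi_n$. The sum defining $\xi_n$ has predictable weights and at most $n$ nonzero terms, so $\mathbb P(|\xi_n|>s)\le2e^{-s^2/(2\lambda)}$. Let $G_n:=\{|\xi_n|\le2\sqrt{\lambda\ell}\}$. The tail bound and its integral give
$$\mathbb P(G_n^c)\le2T^{-2},\qquad \mathbb E\big[e^{\xi_n^2/(2\lambda)}\mathbf 1_{G_n}\big]\le1+4\ell. \tag{15}$$

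*Step 3: inserting an atom.* We claim that for $t>\sqrt T$, on the event $\{n_t(R)=n\}\cap G_n$,
$$\mathbb P(x_t\in R\mid\text{past})\ge\rho_n\,\Pi_t(\mathcal B_t),\qquad \rho_n:=c\,\ell^{-C}\,2^{-jd/m}(n+1)^{p/2}\,e^{-\xi_n^2/(2\lambda)}. \tag{16}$$

For $\omega\in\mathcal B_t$, let $E_\omega$ be the set of atoms $u$ on $R$ with $\sup_R(\theta_\omega+u)\ge\theta^*-\delta_j$. Outside $R$, the function $\theta_\omega+u$ is at most $\theta^*-C_*\ell\delta_j$. By (4), $\delta_j\gtrsim T^{-1/2}$, so the gap between these two values exceeds $1/t$. Thus the draw $\omega\cup\{u\}$ forces $x_t\in R$.

The map $(\omega,u)\mapsto\omega\cup\{u\}$ is injective, and it carries $\Pi(d\omega)\Lambda_R(du)$ to the restriction of $\Pi$ to its image. With $g:=\theta_\omega-\theta_0$, it therefore suffices to show that
$$\int_{E_\omega}M_t(g+u)\,\Lambda_R(du)\ge\rho_n\,M_t(g). \tag{17}$$

Suppose first that $n=0$. Then $M_t(g+u)=M_t(g)$. Put $L:=4^{j+k}$. Since $R$ is empty, $|\theta_\omega|\le L/3$ on $R$. Every atom within $L/4$ of $(3L/4)\mathbf 1_R$ raises the function to at least $L/6\ge B$ on $R$, so it lies in $E_\omega$. By (2), these atoms have mass at least $c\ell^{-2}2^{-jd/m}$. This proves (17).

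Now suppose that $n\ge1$, and define
$$H:=\theta^*-\delta_j-\sup_R\theta_\omega.$$
Pessimism gives $H>0$, and Assumption 1(b) gives $g\le-H$ on $R$. Lemma 9(iii), applied to $Q^*$, then gives $H\le(C_2\ell/n)^{1/2}$.

Set $\varrho:=(n\ell)^{-1/2}$ and $h:=H+\varrho$. Every atom $u$ within $\varrho$ of $h\mathbf 1_R$ is at least $H$ on $R$, so it lies in $E_\omega$. At the center of this ball,
$$\begin{aligned}
\log\frac{M_t(g+h\mathbf 1_R)}{M_t(g)}&\ge\tau\big[h\sqrt n\,\xi_n+nhH-nh^2/2\big]\\
&=\tau\big[nh^2/2+h\sqrt n\,(\xi_n-\ell^{-1/2})\big]\\
&\ge-\frac\tau2\,(\xi_n-\ell^{-1/2})^2\ \ge\ -\frac{\xi_n^2}{2\lambda}-C.
\end{aligned}$$
The last step uses $G_n$ and $\alpha\le1$.

Because $Q^*$ is light and $\beta\le\nu$, we have $2^{-(j+k)\nu}\le\delta_j\le\varrho$. On the ball, the variable $z$ in (2) is therefore at most $C(\ell/n)^{1/2}$, which is less than $4^{j+k}$. The density of $\Lambda_R$ there is at least
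$$c\,\ell^{-2}\,2^{-jd/m}\,(n/\ell)^{(D+p)/2}.$$
Applying (9), with $\varrho^D=(n\ell)^{-D/2}$ and $n\varrho^2\le1$, proves (17) and hence (16).

*Step 4: counting.* For each $n$, at most one round has both $n_t(R)=n$ and $x_t\in R$. The event $\{n_t(R)=n\}\cap G_n$, and the value of $\rho_n$ on it, are determined before round $t$. So (16) and (15) give
$$\mathbb E\sum_{\sqrt T<t\le T}\mathbf 1\{n_t(R)=n,\ \omega_t\in\mathcal B_t\}\,\mathbf 1_{G_n}\le\mathbb E\big[\rho_n^{-1}\mathbf 1_{G_n}\big]\lesssim\ell^C\,2^{jd/m}(n+1)^{-p/2}.$$
The failures of the events $G_n$, $n\le T$, contribute at most two rounds in expectation.

Only $n\le\delta_j^{-2}$ can occur, since $Q^*$ is light. Summing over these $n$ and using $2-p=1/m$ gives the bound
$$C\ell^C\,2^{jd/m}\,\delta_j^{-(2-p)}\lesssim\ell^C\,2^{j(\beta+d)/m}.\qquad∎$$

## Appendix E. Proof of Theorem 2

The regret in each round is at most $2B$. We may therefore replace each bracket in (5) by its positive part truncated at $2B$. The terms $1/t$ sum to at most $1+\ell$.

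By Lemma 3, the second bracket contributes in expectation at most
$$\int_0^{2B}\min\{T,\ C\ell^CT\epsilon_T/H\}\,dH\lesssim\ell^{C}\,T\epsilon_T.$$

For the first bracket, charge $2B$ to each of the first $\sqrt T$ rounds. Group the other rounds by the thresholds $C_*\ell\delta_j$, for $j_-\le j\le2j_-$. By Lemma 4, the expected contribution is at most a constant times
$$\sqrt T+\ell^C2^{j_-(\beta+d)/m}+\ell^C\sum_{j=j_-+1}^{2j_-}\delta_{j-1}2^{j(\beta+d)/m}+\ell\,T\delta_{2j_-}.$$
Here $2^{j_-(\beta+d)/m}\asymp\sqrt T$ and $\delta_{2j_-}\asymp T^{-m\beta/(\beta+d)}$. The terms of the sum increase geometrically, and the last has order $T\delta_{2j_-}$. The theorem now follows from (4). ∎

## Appendix F. Proofs of the Lower Bounds

Both proofs use a standard change of measure.

**Lemma 11.** *Suppose that $f'=f$ outside a set $S$, that $\|f'-f\|_\infty\le7\Delta$, and that $\sup f'\ge\sup f+\Delta$. If the expected number of queries in $S$ under $f$ is at most $\min\{T/8,\ \lambda/(196\Delta^2)\}$, then the expected regret under $f'$ is at least $T\Delta/4$.*

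*Proof.* The Kullback–Leibler divergence from the law under $f$ to the law under $f'$ is at most $\frac{49\Delta^2}{2\lambda}\cdot\frac{\lambda}{196\Delta^2}=\frac18$. By Pinsker's inequality, the total variation distance is at most $1/4$.

Under $f$, the probability of at least $T/2$ queries in $S$ is at most $1/4$. Under $f'$ it is therefore at most $1/2$. Each query outside $S$ costs at least $\Delta$ under $f'$. ∎

### Proof of Proposition 6

Let $f:=-\Delta w$, where $w:\mathcal X\to[0,1]$ is smooth, vanishes on $[0,1/4]^d$ and equals one on $[1/2,1]^d$. For small $\Delta$, we have $f\in\mathcal F(\beta',B)$. The expected number of queries in $[1/2,1]^d$ is then at most $T^\mu/\Delta$.

This cube contains at least $c\Delta^{-d/\beta}$ disjoint balls of radius $C\Delta^{1/\beta}$. One of them, $S$, receives at most $CT^\mu\Delta^{d/\beta-1}$ queries in expectation.

Form $f'$ by adding a rescaled smooth bump of height $2\Delta$, supported in $S$ and constant on the concentric ball of half the radius. If the constant in the radius is large enough, then $f'\in\mathcal F(\beta,B)$.

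Take $\Delta:=c'T^{-\mu\beta/(\beta+d)}$ with $c'$ small. The expected number of queries in $S$ is then at most $\lambda/(196\Delta^2)$. This is $o(T)$ by the restriction on $\mu$, so Lemma 11 applies. ∎

### Proof of Proposition 7

*Step 1: polynomial approximation.* The process has the expansion
$$W(z)=e^{-\sum_iz_i^2}\sum_{\kappa}g_\kappa\,(2^{|\kappa|}/\kappa!)^{1/2}z^\kappa,$$
where $\kappa$ ranges over multi-indices and the $g_\kappa$ are independent standard normal variables. Its expected supremum on the complex polydisc of radius $s$ is at most $Ce^{Cs^2}$.

With probability at least $1-2T^{-2}$, we therefore have $a\le C\ell$ and $|W(az)|\le e^{C\ell^2}$ on the polydisc of radius two. Use Cauchy's estimates to truncate the Taylor series at degree $C\ell^2$, and round the coefficients. This gives a deterministic finite set $\mathcal N$ of polynomials with three properties:

- A prior draw is within $1/T$ of $\mathcal N$ in sup norm with probability at least $1-2T^{-2}$.
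- Both $\log|\mathcal N|$ and the number of monomials involved are at most $\ell^C$.
- All coefficients are at most $e^{C\ell^2}$ in absolute value.

*Step 2: few suboptimal queries.* In this step, draw $\theta_0$ from the prior. Let $\hat q_t$ be the least squares fit over $\mathcal N$ to $\mathcal D_{t-1}$. By (8) and a union bound, $\|\hat q_t-\theta_0\|_t^2\le\ell^C$ with probability at least $1-C/T$.

Given $\mathcal D_{t-1}$, the functions $\theta_t$ and $\theta_0$ are independent and identically distributed. The same bound therefore holds for $\theta_t$. With probability at least $1-C/T$, the difference $\theta_t-\theta_0$ is thus within $2/T$ of a polynomial $q\in\mathcal N-\mathcal N$ with $\|q\|_t^2\le\ell^C$.

Apply (12) and the determinant argument of (F1), with $A=\mathcal X$, the monomials of Step 1 and the regularizer $e^{-C\ell^2}I$. The log-determinant now increases by at most $\ell^C$. For $8/T\le\Delta\le1$, we obtain
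$$\sum_{t\le T}\mathbb P\big(\theta_t(x_t)-\theta_0(x_t)\ge\Delta/2\big)\le\ell^C/\Delta^2.$$
Exchangeability, used as in Russo and Van Roy (2014), also gives
$$\mathbb P(\sup\theta_0-\sup\theta_t\ge\Delta/2)=\mathbb P(\sup\theta_t-\sup\theta_0\ge\Delta/2)\le\mathbb P\big(\theta_t(x_t)-\theta_0(x_t)\ge\Delta/2\big).$$
The expected number of queries with regret at least $\Delta$ is therefore at most $\ell^{C_4}/\Delta^2$, where $C_4$ does not depend on $\Delta$.

*Step 3: hiding a peak.* For each $a$, the reproducing kernel Hilbert space of $W(a\,\cdot)$ contains $e^{-a^2\|x\|^2}q(x)$ for every polynomial $q$. It is therefore dense in $C^2(\mathcal X)$, and the prior has full support in that space.

Fix a small $C^2$-neighborhood of $-\|x-x_c\|^2$, where $x_c$ is the center of $\mathcal X$. Every $f$ in it has a maximizer $x_0$ within $1/4$ of $x_c$, and
$$\tfrac12\|x-x_0\|^2\le f(x_0)-f(x)\le\tfrac32\|x-x_0\|^2.$$
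The neighborhood has positive prior mass. By Step 2, it contains a fixed $f$ under which the expected number of queries with regret at least $\Delta$ is at most $C\ell^{C_4}/\Delta^2$.

On the shell $2\Delta\le\|x-x_0\|^2\le4\Delta$, the regret under $f$ lies in $[\Delta,6\Delta]$. For $\beta<2$ and small $\Delta$, the shell contains $K\ge c\Delta^{d/2-d/\beta}$ disjoint balls of radius $\Delta^{1/\beta}$. One of them, $S$, receives at most $C\ell^{C_4}/(K\Delta^2)$ queries in expectation.

Form $f'$ by adding a rescaled smooth bump of height $7\Delta$ supported in $S$. Then $\sup f'\ge\sup f+\Delta$. The function $f'$ has bounded Hölder norm of order $\beta$ and an interior maximizer, so it belongs to $\mathcal F(\beta,B)$ for a fixed $B$.

Finally, take $\Delta:=\ell^{-C_5}$, with $C_5$ so large that $\ell^{C_4}/K\to0$. For large $T$, Lemma 11 gives expected regret at least $T\ell^{-C_5}/4$ under $f'$. ∎
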